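# MATRIX PROPENSITIES AND A TRACE-NORM LAW FOR EVALUATING MANY MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benchmarks are run on many models whose errors are correlated. We ask how small the summed squared error of their accuracy estimates can be when they share an expected budget of $k$ equally costly queries. We introduce the *Surrogate-Augmented Matrix-Propensity estimator* (SAMP). For any positive definite $Q$, it estimates every vector $r$ without bias, reads $\operatorname{tr}Q$ coordinates on average, and has mean squared error at most $r^\top Q^{-1}r$. Given the positive definite second-moment matrix $\Sigma$ of the surrogate residuals, this yields error at most $(\operatorname{tr}\Sigma^{1/2})^2/k$ in polynomial time. For Gaussian residuals and $k$ at most the number of questions, SAMP has exactly the smallest error of all unbiased procedures, including adaptive and nonlinear ones. Over real score matrices with residual second moment at most $\Sigma$, it is minimax among all procedures as the budget grows and the sampling fraction vanishes. For binary scores with sub-Gaussian residuals, no unbiased procedure improves the leading term by more than a constant factor. When $\Sigma$ is unknown and scores lie in $[0,1]$, a pilot sample attains the same leading term. In particular, $m$ models whose score matrix has rank $d$ can be evaluated to root-mean-square error $\epsilon$ with $O(d/\epsilon^2+m\sqrt d/\epsilon)$ queries and no historical data.

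## 1 INTRODUCTION

Efficient benchmark evaluation predicts a model's answers, queries a few of them, and corrects the prediction by inverse-probability weighting. Factorized Active Querying (Wu et al., 2026) and the Adaptive Surrogate-Augmented Lee–Valiant estimator (ASA-LV; Anonymous, 2027) follow this plan. Both query each target model separately. ASA-LV is nevertheless judged on a whole cohort, by its root-mean-square error (RMSE) and ranking accuracy over as many as two thousand targets.

The underlying problem is therefore the cost of evaluating the cohort. For one model, square-root allocation gives the answer: query each question in proportion to the standard deviation of its residual. For $m$ models, the evaluator must decide which *subset* of models answers each question. Querying correlated models together lets them correct one another, while querying them on different questions avoids paying twice for the same information. Existing methods balance these effects by numerical optimization over up to $2^m$ subsets.

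We solve this problem in closed form for equal query costs and summed squared error. Suppose one could query a principal component of the residuals at the price of a single answer. Square-root allocation across components would then give error $(\operatorname{tr}\Sigma^{1/2})^2/k$. Reading a component generally takes all $m$ answers, so this value appears out of reach. We show that it is attained by individual queries, whatever the eigenvectors of $\Sigma$ are.

Our contributions concern the design, its optimality, and its use without historical data. First, we extend inverse-probability weighting from a vector of propensities to an arbitrary positive definite matrix. Second, we prove lower bounds. They match exactly for unbiased procedures under Gaussian residuals and a budget condition, and asymptotically for arbitrary procedures over a second-moment class. Two further bounds cover binary scores. Third, for any score matrix with entries in $[0,1]$, we learn the propensity matrix from a pilot sample and bound the resulting error explicitly. We also treat the worst model's error and pairwise comparisons.

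## 2 RELATED WORK

Square-root allocation is due to Neyman (1934), and Godambe & Joshi (1965) proved the corresponding lower bound for unbiased estimation of one population total. The same rule guides active statistical inference (Zrnic & Candès, 2024), Factorized Active Querying and ASA-LV. Theorem 2 extends both the rule and the bound to vectors whose coordinates are paid for separately.

Assigning different variables to different units is known as matrix sampling or split-questionnaire design (Lord, 1962; Raghunathan & Grizzle, 1995). The optimum for two variables of equal variance is classical (Jessen, 1942; Cochran, 1977). The closest general results concern multilevel best linear unbiased estimators (Schaden & Ullmann, 2020), their multi-output version (Croci et al., 2023), and multiple-prediction-powered inference (Cowen-Breen et al., 2026). The last of these proves minimax optimality over distributions with a given covariance. These works allow unequal costs and express the optimum as a program with one variable per candidate subset. We require equal costs and obtain the optimal value and a polynomial-time design over all subsets.

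In model evaluation, Tolochinsky et al. (2026) use low-rank predictions for best-model identification. The preprint *Variance Reduction in LLM Evaluation via Unbiased Adaptive Allocation* (2026) considers a cohort without history. It fixes each model's budget and uses the other models' early samples as historical data.

Our design is a mixture of determinantal point processes. Their spectral sampler (Hough et al., 2006) and the resolvent identity (9) (Mutný et al., 2020) are prior tools. The new step is to mix these processes over scales so that the cost and the variance are simultaneously those of sampling in the eigenbasis of $Q$. The variational formula for $(\operatorname{tr}\Sigma^{1/2})^2$ also underlies the bound of Gill & Massar (2000) and full-matrix AdaGrad (Duchi et al., 2011). Our binary lower bound uses an information inequality as in Russo & Zou (2016). Our pilot analysis adapts the leave-one-out argument of Mourtada & Rosasco (2022).

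## 3 PROBLEM FORMULATION

Let $y_1,\dots,y_n\in\mathbb R^m$ contain the scores of $m$ models on $n$ questions. The target is the accuracy vector $\mu=n^{-1}\sum_i y_i$. A query reveals one model's score on one question.

A *procedure* makes queries, possibly adaptively and at random, and returns $T\in\mathbb R^m$. It has *budget* $k$ if its expected number of queries, counting repeats, is at most $k$ for every score matrix. It is *unbiased* if $\mathbb ET=\mu$ for every score matrix. Its *error* is $\mathbb E\|T-\mu\|^2$, and its RMSE is $(\mathbb E\|T-\mu\|^2/m)^{1/2}$.

A surrogate is a list of predictions $f_i\in\mathbb R^m$ fixed before querying. It may come from historical data or be constant. The residuals are $r_i=y_i-f_i$. For a positive semidefinite matrix, write
$$s(\Sigma)=\operatorname{tr}\Sigma^{1/2}.$$
If $\Sigma=n^{-1}\sum_i r_ir_i^\top$, then $\sqrt n\,s(\Sigma)$ is the trace norm of the residual matrix. By the Cauchy–Schwarz inequality,
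$$s(\Sigma)^2=\inf_{Q\succ0}\operatorname{tr}(\Sigma Q^{-1})\operatorname{tr}Q,\tag{1}$$
and the infimum is approached as $Q\to\Sigma^{1/2}$. In particular, $s^2$ is concave.

## 4 THE SAMP ESTIMATOR

**Matrix propensities.** Fix $Q\succ0$ and put $A=Q^2$. For $S\subseteq\{1,\dots,m\}$, let $A_S$ be the principal submatrix on $S$. Let $A_S^-$ be the $m\times m$ matrix equal to $A_S^{-1}$ on $S\times S$ and zero elsewhere, with $A_\emptyset^-=0$ and $\det A_\emptyset=1$. Define
$$P_t(S)=\frac{t^{-2|S|}\det A_S}{\det(I+A/t^2)},\qquad \nu_Q(S)=\frac2\pi\int_0^\infty P_t(S)\,dt\quad(S\ne\emptyset).\tag{2}$$
Let $|\nu_Q|$ be the total mass of the nonempty sets, and choose an integer $L\ge|\nu_Q|$. Draw $S_1,\dots,S_L$ independently. Each equals a nonempty $S$ with probability $\nu_Q(S)/L$ and is empty otherwise. The estimate of a vector $r$ is
$$\hat r=Q\sum_{l=1}^L A_{S_l}^-\,r.\tag{3}$$
It uses only the coordinates in the drawn sets. For $m=1$, it is ordinary inverse-probability weighting.

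**Surrogate-augmented contributions.** Assign a propensity matrix $Q_i$ and an integer $L_i\ge|\nu_{Q_i}|$ to each question. Apply Eq. (3) independently to each residual $r_i$, and return $T=n^{-1}\sum_i(f_i+\hat r_i)$. Algorithm 1 implements this with $L_i=\lceil\operatorname{tr}Q_i\rceil$.

**Algorithm 1** Surrogate-Augmented Matrix-Propensity estimator (SAMP)

**Require:** Surrogates $f_i$ and matrices $Q_i\succ0$.

1. **for** each question $i$ **do**
2. &emsp;Write $Q_i=U\operatorname{diag}(q_1,\dots,q_m)U^\top$ with $U$ orthogonal. Set $L=\lceil\operatorname{tr}Q_i\rceil$ and $\hat r_i=0$.
3. &emsp;**for** each of $L$ independent trials **do**
4. &emsp;&emsp;Choose index $a$ with probability $q_a/L$. With the remaining probability, end the trial.
5. &emsp;&emsp;Set $t=q_a|X|$, where $X$ is standard Cauchy.
6. &emsp;&emsp;Put $a$ in a set $J$, and add each $b\ne a$ independently with probability $q_b^2/(q_b^2+t^2)$.
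7. &emsp;&emsp;With probability $1-1/|J|$, end the trial.
8. &emsp;&emsp;Draw a set $S$ of $|J|$ models with probability $\det(U_{S,J})^2$.
9. &emsp;&emsp;Query these models on question $i$, and add $Q_i(Q_i^2)_S^-r_i$ to $\hat r_i$.
10. **return** $T=n^{-1}\sum_i(f_i+\hat r_i)$.

Step 8 is the standard sampler for a projection determinantal process. The number of arithmetic operations is polynomial in $m$, $n$ and $\sum_i\operatorname{tr}Q_i$.

**Allocation.** Given working second moments $\Sigma_i\succ0$, set
$$\bar s=\frac1n\sum_i s(\Sigma_i),\qquad Q_i=\frac{k}{n\bar s}\,\Sigma_i^{1/2}.\tag{4}$$
For one model and $\Sigma_i=f_i(1-f_i)$, this allocation is proportional to the uncertainty score used by ASA-LV.

**Learning the allocation.** Suppose scores lie in $[0,1]$ and no history is available. Fix an integer $p\ge1$ and $\delta\in(0,1]$, and let $\eta=m/(\delta p)$. Evaluate all models on $2p$ questions drawn uniformly with replacement. Use the mean $f$ of the first $p$ score vectors as the surrogate for every question. Let $C$ be the empirical second-moment matrix of the other $p$ residuals, and define
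$$\beta^2=\frac{\eta}{m}\operatorname{tr}\{C(C+\eta I)^{-1}\}+\frac1p,\qquad D=C(C+\eta I)^{-1/2}+\beta I.\tag{5}$$
*Pilot SAMP* then runs Algorithm 1 with $Q_i=kD/(n\operatorname{tr}D)$.

## 5 THEORETICAL GUARANTEES

Theorem 1 gives the exact cost and variance of a matrix propensity. Theorems 2 and 3 concern the optimality of allocation (4), and Theorem 4 removes the need to know it. All statements refer to exact arithmetic.

**Theorem 1.** *For every $Q\succ0$, we have $|\nu_Q|\le\min\{\operatorname{tr}Q,\ 2\|Q\|_F/\sqrt\pi\}$. The estimate (3) reads coordinate $j$ exactly $Q_{jj}$ times in expectation. For every $r\in\mathbb R^m$,*
$$\mathbb E\hat r=r,\qquad \mathbb E\|\hat r-r\|^2=r^\top Q^{-1}r-\frac{\|r\|^2}{L}.\tag{6}$$
*Consequently, SAMP is unbiased and has budget $\sum_i\operatorname{tr}Q_i$. For every score matrix with $n^{-1}\sum_ir_ir_i^\top\preceq\Sigma$, where $\Sigma\succ0$, allocation (4) with $\Sigma_i=\Sigma$ has budget $k$ and satisfies*
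$$\mathbb E\|T-\mu\|^2\le\frac{(\operatorname{tr}\Sigma^{1/2})^2}{k}.\tag{7}$$

The proof, in Appendix A, shows that $\sum_S\nu_Q(S)A_S^-=Q^{-1}$. Because $A=Q^2$, this one identity determines the mean, the variance and the cost. For singular $\Sigma$, the bound (7) is approached by adding a vanishing multiple of $I$.

**Theorem 2.** *Let the residuals be independent and mean zero, with covariances $\Sigma_i\succ0$. Average the error over the residuals as well as the queries, and put $v_0=n^{-2}\sum_i\operatorname{tr}\Sigma_i$.*

*(a) SAMP with allocation (4) has error at most $\bar s^2/k$. If every $|\nu_{Q_i}|\le1$, the choice $L_i=1$ gives error exactly $\bar s^2/k-v_0$.*

*(b) If the residuals are Gaussian, every unbiased procedure with budget $k$ has error at least $\bar s^2/k-v_0$. This holds even if one query may reveal any linear combination of the scores on a question.*

*(c) Suppose instead that the scores are binary and $\mathbb Ee^{\langle u,r_i\rangle}\le e^{\kappa^2u^\top\Sigma_iu/2}$ for all $u$ and $i$. Every procedure that is unbiased and has budget $k$ on binary matrices has error at least $\bar s^2/(2\kappa^2k\log2)-v_0$.*

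Under the mass condition in (a), SAMP is thus exactly optimal at finite $k$ and $n$ among unbiased procedures for Gaussian residuals. When all $\Sigma_i=\Sigma$, that condition holds if $k\le n$, and also if $k\le(\sqrt\pi/2)\,n\,s(\Sigma)/\sqrt{\operatorname{tr}\Sigma}$. Appendix B gives the proof. The next theorem permits bias and returns to fixed score matrices.

**Theorem 3.** *(a) Fix $m$ and $\Sigma\succ0$. Let $\mathcal R(k,n)$ be the minimax error of all procedures with budget $k$ over real score matrices satisfying $n^{-1}\sum_ir_ir_i^\top\preceq\Sigma$. If $k\to\infty$ and $n/k\to\infty$, then*
$$k\,\mathcal R(k,n)\longrightarrow(\operatorname{tr}\Sigma^{1/2})^2.$$

*(b) Take any score matrix with $n\ge2$, binary or not, and let $\Sigma=n^{-1}\sum_i(y_i-\mu)(y_i-\mu)^\top$. Present its questions in uniformly random order. Suppose a procedure with budget $k$ returns $T=\sum_iK_iy_i$, where $K_i$ is zero outside the columns of the models queried on question $i$ and $\sum_iK_i=I$. If its queries and weights are independent of the scores and their order, its error is at least $s(\Sigma)^2/k-\operatorname{tr}\Sigma/n$.*

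Part (b) covers separate sample means, a shared question subset, and best linear unbiased estimators with any fixed working covariance. Appendix C proves both parts.

**Theorem 4.** *Let the score matrix be any element of $[0,1]^{m\times n}$. Let $\Sigma=n^{-1}\sum_i(y_i-\mu)(y_i-\mu)^\top$ have eigenvalues $\lambda_1,\dots,\lambda_m$. Pilot SAMP is unbiased, has budget $k+2pm$, and satisfies*
$$\mathbb E\|T-\mu\|^2\le\frac{(1+\delta)(1+1/p)}{k}\Big(s(\Sigma)+\sqrt\Delta\Big)^2,\qquad \Delta=m\sum_{j=1}^m\min\Big\{\lambda_j,\frac m{\delta p}\Big\}+\frac{m^2}p.\tag{8}$$

For fixed $m$, take $p=\lceil\sqrt k\rceil$ and $\delta=p^{-1/2}$. Then $\Delta\to0$ and the pilot costs $o(k)$. The error is at most $(s(\Sigma)^2+o(1))/k$, uniformly in $n$ and the score matrix.

The proof, in Appendix D, does not require $C$ to approximate $\Sigma$ in every direction. Equation (6) holds for an arbitrary $Q$, which allows a leave-one-out analysis even when $p<m$. A historical surrogate with entries in $[0,1]$ can be included by applying the theorem to $(y_i-f_i+\mathbf 1)/2$.

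**Worst-model error and comparisons.** For $W\succeq0$, write $s_W=s(W^{1/2}\Sigma W^{1/2})$.

**Corollary 1.** *Let $\Sigma=n^{-1}\sum_ir_ir_i^\top\succ0$ be known.*

*(a) Let $v$ be the maximum of $s_W^2$ over diagonal $W\succeq0$ with trace one. Some unbiased procedure with budget $k$ has $\max_j\mathbb E(T_j-\mu_j)^2\le v/k$.*

*(b) Let $x^\top Wx=\sum_{j<l}w_{jl}(x_j-x_l)^2$, with weights $w_{jl}\ge0$ not all zero. For any $\xi>0$, some procedure with budget $k$ estimates the positively weighted differences without bias and has $\mathbb E(T-\mu)^\top W(T-\mu)\le(2+\xi)s_W^2/k$.*

*For independent $N(0,\Sigma)$ residuals, the corresponding lower bounds for such unbiased procedures are $v/k-\max_j\Sigma_{jj}/n$ and $s_W^2/k-\operatorname{tr}(W\Sigma)/n$.*

Appendix E gives the proof. Part (a) combines with the aggregation used in ASA-LV. From $N$ independent, identically distributed observations of variance $\sigma^2$, the estimator of Lee & Valiant (2022) has error at most $(1+o(1))\sigma\sqrt{2\log(1/\alpha)/N}$ with probability $1-\alpha$. The $o(1)$ term is distribution-free and vanishes as $\alpha\to0$ and $\log(1/\alpha)/N\to0$. Apply it to each coordinate of $N$ independent runs with budget $k/N$, at failure probability $\alpha/m$. For large $N$, all $m$ errors are then at most $(1+o(1))\sqrt{2v\log(m/\alpha)/k}$ with probability at least $1-\alpha$.

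## 6 WORKED EXAMPLES

Here $\Sigma$ is the centered covariance of the scores.

**Separate evaluation.** Sampling $k/m$ questions uniformly with replacement for each model gives error $m\operatorname{tr}\Sigma/k$. The best division of the budget among separate sample means gives $(\sum_j\Sigma_{jj}^{1/2})^2/k$, up to rounding. Since $(\Sigma^{1/2})_{jj}\le\Sigma_{jj}^{1/2}$, the bound (7) is no larger, and it is strictly smaller unless $\Sigma$ is diagonal. For two models of variance $\sigma^2$ and correlation $\rho$, it equals $2\sigma^2(1+\sqrt{1-\rho^2})/k$. This recovers the classical optimum for partially matched samples.

**A choice requiring no tuning.** Let scores lie in $[0,1]$, let $k\ge m$, and run Pilot SAMP with $\delta=1$ and $p=\lceil k/m\rceil$. Its budget is at most $5k$. Put $\gamma=s(\Sigma)/\sqrt m$, and suppose $\Sigma$ has rank at most $d$. Using $\min\{x,y\}\le\sqrt{xy}$ for the second alternative, Eq. (8) gives
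$$\mathrm{RMSE}^2\le\frac{8\gamma^2}k+8\min\Big\{(d+1)\Big(\frac mk\Big)^2,\ (\gamma+1)\Big(\frac mk\Big)^{3/2}\Big\}.$$

**Low rank.** If the score matrix has rank $d\ge1$, then $\gamma^2\le d\operatorname{tr}\Sigma/m\le d/4$. A budget of $O(d/\epsilon^2+m\sqrt d/\epsilon)$ therefore gives RMSE $\epsilon\le1$. Separate sample means need order $m/\epsilon^2$ queries when the variances are bounded away from zero.

**Nested answers.** Suppose the scores are binary and the models' sets of correct answers are nested. The rank can be as large as $m$. After sorting the models, each $y_i$ is the indicator of a prefix, hence a sum of at most $h=1+\lfloor\log_2m\rfloor$ indicators of dyadic intervals. Each model lies in at most $h$ such intervals. The score matrix is therefore a product of matrices with squared Frobenius norms at most $mh$ and $nh$. Centering does not increase the trace norm, so $\gamma\le h$. A budget of $O(h^2/\epsilon^2+mh^{2/3}/\epsilon^{4/3})$ suffices, without knowing the order of the models.

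## 7 DISCUSSION AND LIMITATIONS

The trace norm of the residual matrix plays the role for a cohort that the residual standard deviation plays for one model. A historical surrogate reduces the residuals, and matrix propensities exploit the correlation that remains.

We do not prove that SAMP is optimal on every binary matrix among nonlinear adaptive procedures. Such procedures can use structure beyond second moments, and our binary lower bounds need the conditions of Theorem 2(c) or Theorem 3(b). We also do not claim that the learning term $\Delta$ is optimal. Exact finite-sample optimality requires the mass condition in Theorem 2(a).

Budgets hold in expectation, the models must be available together, and all queries have the same cost. Unequal costs and the choice of informative pilot questions remain open. The results are theoretical, and we report no experiments.

## REPRODUCIBILITY STATEMENT

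Section 4 defines the procedures completely. Appendices A–E prove the four theorems and the corollary.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOF OF THEOREM 1

**The resolvent identity.** Every square matrix $X$ satisfies $\sum_S\det X_S=\det(I+X)$. Hence $P_t$ is a probability distribution. Differentiating at a positive definite $X$ in a symmetric direction $E$ gives
$$\sum_S\det X_S\,\operatorname{tr}(X_S^-E)=\det(I+X)\operatorname{tr}\{(I+X)^{-1}E\}.$$
Take $X=A/t^2$. Since $E$ is arbitrary,
$$\sum_SP_t(S)A_S^-=(A+t^2I)^{-1}.\tag{9}$$
For every $X\succ0$, diagonalization gives
$$X^{-1/2}=\frac2\pi\int_0^\infty(X+t^2I)^{-1}dt.\tag{10}$$

**Total mass.** If $q_1,\dots,q_m$ are the eigenvalues of $Q$, then $P_t(\emptyset)=\prod_a(1+q_a^2/t^2)^{-1}\ge e^{-\|Q\|_F^2/t^2}$. Therefore
$$|\nu_Q|\le\frac2\pi\int_0^\infty\big(1-e^{-\|Q\|_F^2/t^2}\big)dt=\frac{2\|Q\|_F}{\sqrt\pi}.$$
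In particular $\nu_Q$ is finite, and integrating Eq. (9) yields
$$\sum_{S\neq\emptyset}\nu_Q(S)A_S^-=A^{-1/2}=Q^{-1}.\tag{11}$$

**Query counts.** The diagonal entry $(AA_S^-)_{jj}$ equals one if $j\in S$ and zero otherwise. Multiplying Eq. (11) by $A$ gives $\sum_{S\ni j}\nu_Q(S)=Q_{jj}$. This is the expected number of trials that read coordinate $j$. Summing over $j$ shows that the expected cost is $\operatorname{tr}Q$ and that $|\nu_Q|\le\operatorname{tr}Q$.

**Mean and variance.** Since $A_S^-AA_S^-=A_S^-$ and $A=Q^2$, we have $\|QA_S^-r\|^2=r^\top A_S^-r$. By Eq. (11), each of the $L$ independent summands in Eq. (3) has mean $r/L$ and expected squared norm $r^\top Q^{-1}r/L$. This proves Eq. (6). Independence across questions gives
$$\mathbb E\|T-\mu\|^2=\frac1{n^2}\sum_i\Big(r_i^\top Q_i^{-1}r_i-\frac{\|r_i\|^2}{L_i}\Big).\tag{12}$$
Substituting $Q_i^{-1}=n\,s(\Sigma)\Sigma^{-1/2}/k$ proves Eq. (7).

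**Correctness of Algorithm 1.** Let $\pi_t$ be the law of a set containing each $b$ independently with probability $q_b^2/(q_b^2+t^2)$. The Cauchy–Binet formula gives
$$P_t(S)=\sum_{|J|=|S|}\pi_t(J)\det(U_{S,J})^2.$$
Steps 4 and 5 produce $(a,t)$ with density $\frac{2}{\pi L}\frac{q_a^2}{q_a^2+t^2}$. After Step 6, the triple $(a,t,J)$ has density $\frac2{\pi L}\pi_t(J)\mathbf 1\{a\in J\}$. Summing over $a$ introduces a factor $|J|$, which Step 7 removes. Step 8 therefore returns each nonempty $S$ with probability $\nu_Q(S)/L$. $\square$

## B PROOF OF THEOREM 2

Part (a) follows by taking expectations in Eq. (12), because $\operatorname{tr}(\Sigma_iQ_i^{-1})=n\bar s\,s(\Sigma_i)/k$.

For the lower bounds, subtract the known surrogate mean from $T$ and $\mu$, so that $\mu=n^{-1}\sum_ir_i$. We may assume that the error is finite. Let $\mathcal H$ denote the final transcript, including the procedure's random seed.

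**A general inequality.** Fix $W\succeq0$, and assume only that $W^{1/2}T$ is unbiased for $W^{1/2}\mu$. By polar decomposition, choose $V_i$ with $V_iV_i^\top=\Sigma_i$ and $W^{1/2}V_i=(W^{1/2}\Sigma_iW^{1/2})^{1/2}$. Put
$$g_i=V_i^{-1}r_i,\qquad u_i=\mathbb E[g_i\mid\mathcal H],\qquad \bar s_W=\frac1n\sum_is(W^{1/2}\Sigma_iW^{1/2}).$$

Each query is determined by the preceding transcript and concerns one question. By induction, the $g_i$ remain independent given $\mathcal H$. Their variances therefore add both before and after conditioning, and the law of total variance gives
$$\mathbb E\Big\|\sum_iu_i\Big\|^2=\sum_i\mathbb E\|u_i\|^2=:\mathcal I.$$
Using unbiasedness, and then the fact that $T$ is determined by $\mathcal H$,
$$\bar s_W=\mathbb E\Big\langle W^{1/2}\mu,\sum_ig_i\Big\rangle=\mathbb E\Big\langle W^{1/2}T,\sum_ig_i\Big\rangle=\mathbb E\Big\langle W^{1/2}T,\sum_iu_i\Big\rangle\le\sqrt{\mathcal I\;\mathbb E\,T^\top WT}.$$
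Unbiasedness also gives $\mathbb E\,T^\top WT=\mathbb E(T-\mu)^\top W(T-\mu)+\mathbb E\mu^\top W\mu$. Hence
$$\mathbb E(T-\mu)^\top W(T-\mu)\ge\frac{\bar s_W^2}{\mathcal I}-\frac1{n^2}\sum_i\operatorname{tr}(W\Sigma_i).\tag{13}$$

**Gaussian residuals.** Each query reveals a linear functional of one standard Gaussian vector $g_i$. Let $\Pi_i$ be the orthogonal projection onto the span of the functionals queried on question $i$. Induction over the queries shows that, given $\mathcal H$, the vector $g_i$ is Gaussian with covariance $I-\Pi_i$. Thus $\mathbb E\|u_i\|^2=\mathbb E\operatorname{rank}\Pi_i$, and $\mathcal I\le k$. Equation (13) with $W=I$ proves (b).

**Binary scores.** The hypothesis gives $\mathbb Ee^{\langle u,g_i\rangle}\le e^{\kappa^2\|u\|^2/2}$. Let $\mathrm{KL}_i$ be the relative entropy of the conditional law of $y_i$ given $\mathcal H$ with respect to its prior law. The variational formula for relative entropy gives $\mathrm{KL}_i\ge\langle u,u_i\rangle-\kappa^2\|u\|^2/2$ for all $u$. Hence $\|u_i\|^2\le2\kappa^2\,\mathrm{KL}_i$.

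By conditional independence, $\sum_i\mathbb E\,\mathrm{KL}_i$ is the mutual information between the score matrix and $\mathcal H$. Given the seed, the possible strings of answers form a binary prefix code. This information is therefore at most $k\log2$. Thus $\mathcal I\le2\kappa^2k\log2$, and Eq. (13) proves (c). $\square$

## C PROOF OF THEOREM 3

**A Gaussian prior.** The upper bound in (a) is Eq. (7). For the lower bound, take the surrogate to be zero. Fix $\rho\in(0,1)$ and put $h=\sqrt k$. Let $r_i=\rho\Sigma^{1/2}x_i$ with $x_i=\theta+g_i$, where $\theta\sim N(0,I/h)$ and the $g_i\sim N(0,I)$ are independent.

The transcript reveals $\Pi_ix_i$, with $\Pi_i$ the projection onto the queried functionals. Put $H=\sum_i\Pi_i$. Then $0\preceq H\preceq nI$ and $\mathbb E\operatorname{tr}H\le k$. Queries are functions of the preceding transcript, so adaptivity does not change the form of the Gaussian posterior. Given $\mathcal H$, the vector $\theta$ has covariance $(H+hI)^{-1}$. The vectors $(I-\Pi_i)g_i$ are independent of it and of one another, with covariances $I-\Pi_i$. Since
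$$\bar x=\frac1n\sum_i\Pi_ix_i+\Big(I-\frac Hn\Big)\theta+\frac1n\sum_i(I-\Pi_i)g_i,$$
the conditional covariance of $\bar x$ is $\psi(H)$, where for $0\le z\le n$,
$$\psi(z)=\frac{(1-z/n)^2}{z+h}+\frac{1-z/n}{n}=\frac{(1-z/n)(1+h/n)}{z+h}\ge\frac1{z+h}-\frac1n.$$
By Eq. (1) and Jensen's inequality, every procedure has Bayes error at least
$$\rho^2\Big(\mathbb E\operatorname{tr}\{\Sigma(H+hI)^{-1}\}-\frac{\operatorname{tr}\Sigma}n\Big)\ge\rho^2\Big(\frac{s(\Sigma)^2}{k+m\sqrt k}-\frac{\operatorname{tr}\Sigma}n\Big).\tag{14}$$

**Restriction to the class.** Let $G$ be the matrix with columns $g_i$. The random score matrix belongs to the class whenever $\|\theta\|+\|G\|_{\mathrm{op}}/\sqrt n\le1/\rho$. By Gaussian concentration, this fails with probability $O(e^{-c\sqrt k})$ for some $c>0$ depending on $\rho$ and $m$.

Every member of the class has $\|\mu\|^2\le\operatorname{tr}\Sigma$. We may project $T$ onto this ball without increasing its error on the class. Then $\mathbb E\|T-\mu\|^4=O(1)$ under the prior. By Cauchy–Schwarz, matrices outside the class contribute $o(1/k)$ to the Bayes error. Equation (14) gives $\liminf k\mathcal R(k,n)\ge\rho^2s(\Sigma)^2$. Letting $\rho\uparrow1$ proves (a).

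**Linear procedures.** Condition on the queries and weights, and put $E_i=K_i-I/n$, so that $\sum_iE_i=0$ and $T-\mu=\sum_iE_i(y_i-\mu)$. In random order, each centered column has covariance $\Sigma$, and two distinct columns have cross-covariance $-\Sigma/(n-1)$. The conditional error is therefore
$$\frac n{n-1}\sum_i\|E_i\Sigma^{1/2}\|_F^2\ \ge\ \sum_i\|E_i\Sigma^{1/2}\|_F^2=\sum_i\|K_i\Sigma^{1/2}\|_F^2-\frac{\operatorname{tr}\Sigma}n.$$
If question $i$ receives $k_i$ queries, then $\operatorname{rank}K_i\le k_i$. Hence
$$s(\Sigma)=\sum_i\operatorname{tr}(K_i\Sigma^{1/2})\le\sum_i\sqrt{k_i}\,\|K_i\Sigma^{1/2}\|_F\le\Big(\sum_ik_i\Big)^{1/2}\Big(\sum_i\|K_i\Sigma^{1/2}\|_F^2\Big)^{1/2}.$$
Taking expectations and using $\mathbb E(\sum_ik_i)^{-1}\ge1/k$ proves (b). $\square$

## D PROOF OF THEOREM 4

Conditionally on the pilot, $D\succ0$ is fixed. Unbiasedness and the budget follow from Theorem 1.

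**Symmetrization.** Let $z_1,\dots,z_p$ be the residuals that form $C$, and let $z_0$ be the residual of a further independent uniform question. Given $f$, these $p+1$ vectors are independent and identically distributed, and $\|z_l\|^2\le m$. Define
$$C_+=\frac1p\sum_{l=0}^pz_lz_l^\top,\qquad C_l=C_+-\frac{z_lz_l^\top}p.$$
Let $\beta_l$ and $D_l$ be the quantities in Eq. (5) computed from $C_l$, so that $D_0=D$. By Eq. (12) and exchangeability,
$$k\,\mathbb E\|T-\mu\|^2\le\mathbb E\big[\operatorname{tr}D_0\;z_0^\top D_0^{-1}z_0\big]=\frac1{p+1}\,\mathbb E\sum_{l=0}^p\operatorname{tr}D_l\;z_l^\top D_l^{-1}z_l.\tag{15}$$

Write $a(X)=\operatorname{tr}\{X(X+\eta I)^{-1/2}\}$ and $e(X)=\eta\operatorname{tr}\{X(X+\eta I)^{-1}\}$. Both are increasing in $X\succeq0$, and $a(X)\le s(X)$. The scalar function $\eta x/(x+\eta)$ is concave and 1-Lipschitz. Hence $e$ is concave and $0\le e(C_+)-e(C_l)\le m/p$. With $b^2=m\,e(C_+)+m^2/p$, it follows that
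$$\beta_l^2\ge\frac{e(C_+)}m,\qquad \operatorname{tr}D_l=a(C_l)+m\beta_l\le s(C_+)+b.\tag{16}$$

**Leave-one-out comparison.** For $x\ge0$ and $\beta>0$,
$$\Big(\frac x{\sqrt{x+\eta}}+\beta\Big)\Big(\frac1{\sqrt{x+\eta}}+\frac\eta{\beta(x+\eta)}\Big)\ge\frac x{x+\eta}+\frac\eta{x+\eta}=1.$$
Thus $D_l^{-1}\preceq(C_l+\eta I)^{-1/2}+\beta_l^{-1}\eta(C_l+\eta I)^{-1}$.

For $\zeta\ge\eta$, the Sherman–Morrison formula and $m/(p\eta)=\delta$ give
$$z_l^\top(C_l+\zeta I)^{-1}z_l=\Big(1+\frac{z_l^\top(C_l+\zeta I)^{-1}z_l}p\Big)z_l^\top(C_++\zeta I)^{-1}z_l\le(1+\delta)\,z_l^\top(C_++\zeta I)^{-1}z_l.$$
Integrating at $\zeta=\eta+t^2$ and using Eq. (10) gives the same comparison between $(C_l+\eta I)^{-1/2}$ and $(C_++\eta I)^{-1/2}$. Sum over $l$ and apply the first part of Eq. (16):
$$\frac1p\sum_{l=0}^pz_l^\top D_l^{-1}z_l\le(1+\delta)\Big(a(C_+)+\sqrt{m\,e(C_+)}\Big)\le(1+\delta)\big(s(C_+)+b\big).$$
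If $e(C_+)=0$, all $z_l$ vanish and this is immediate. Equations (15) and (16) now yield
$$k\,\mathbb E\|T-\mu\|^2\le\frac{1+\delta}{1+1/p}\,\mathbb E\big(s(C_+)+b\big)^2.\tag{17}$$

**Conclusion of Theorem 4.** The pilot mean $f$ has mean $\mu$ and covariance $\Sigma/p$. Therefore $\mathbb Ez_lz_l^\top=(1+1/p)\Sigma$ and $\mathbb EC_+=(1+1/p)^2\Sigma$. Concavity of $s^2$ and of $e$ gives
$$\mathbb E\,s(C_+)^2\le(1+1/p)^2s(\Sigma)^2,\qquad \mathbb Eb^2\le(1+1/p)^2m\,e(\Sigma)+\frac{m^2}p\le(1+1/p)^2\Delta.$$
The last step uses $e(\Sigma)\le\sum_j\min\{\lambda_j,\eta\}$. Minkowski's inequality in Eq. (17) proves Eq. (8). $\square$

## E PROOF OF COROLLARY 1

The lower bounds follow from Eq. (13) with $\mathcal I\le k$. For (a), use the maximizing $W$ and the fact that the largest coordinate error is at least any weighted average.

**Worst-model error.** For $W=\operatorname{diag}(w)\succ0$, write $\Sigma_w=W^{1/2}\Sigma W^{1/2}$ and $g(w)=s(\Sigma_w)$. Apply SAMP to the rescaled scores $W^{1/2}y_i$ with $Q=k\Sigma_w^{1/2}/(ng)$, and undo the scaling to obtain $T$. Since $\Sigma_w=(ng/k)^2A$, Eq. (11) gives
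$$\operatorname{Cov}(W^{1/2}T)\preceq\frac1n\sum_S\nu_Q(S)\,QA_S^-\Sigma_wA_S^-Q=\frac gk\,\Sigma_w^{1/2}.$$
Differentiation gives $\partial_jg=(\Sigma_w^{1/2})_{jj}/(2w_j)$, so $\operatorname{Var}T_j\le2g\,\partial_jg/k$ and $\sum_jw_j\partial_jg=g/2$. At an interior maximizer of $g$ on the simplex, the partial derivatives are equal and hence all equal $g/2$. At that point $\operatorname{Var}T_j\le g^2/k=v/k$ for every $j$.

It remains to exclude a maximizer $w$ with some $w_j=0$. Consider $w(t)=(1-t)w+t\mathbf 1/m$. Operator monotonicity of the square root gives $\partial_jg(w(t))\ge\frac12\sqrt{\lambda_{\min}(\Sigma)\,m/t}$. All partial derivatives are nonnegative and $w\le w(t)/(1-t)$. Therefore
$$\frac d{dt}g(w(t))\ge\frac{\partial_jg(w(t))}m-\frac{g(w(t))}{2(1-t)}\longrightarrow\infty\qquad(t\downarrow0).$$
By continuity of $g$, the point $w$ is not a maximizer.

**Comparisons.** Let $\Gamma$ have one row $\sqrt{w_{jl}}\,(e_j-e_l)^\top$ for each positive weight, where $e_j$ is the $j$th coordinate vector. Then $W=\Gamma^\top\Gamma$ and $s(\Gamma\Sigma\Gamma^\top)=s_W$. Each coordinate of $\Gamma y_i$ can be read with two queries.

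Apply Theorem 1 to these vectors with budget $k/2$ and working matrix $\Gamma\Sigma\Gamma^\top+\zeta I$. For small $\zeta>0$, this gives an unbiased estimate $Z$ of $\Gamma\mu$ with error at most $(2+\xi)s_W^2/k$. Set $T=\Gamma^+Z$, where $\Gamma^+$ is the pseudoinverse. Then $\Gamma T$ is the orthogonal projection of $Z$ onto the range of $\Gamma$. It is unbiased for $\Gamma\mu$, and $(T-\mu)^\top W(T-\mu)\le\|Z-\Gamma\mu\|^2$. $\square$
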